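# Adapting Recoverable Mutual Exclusion to the Rate of Failures: Tight RMR Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recoverable mutual exclusion (RME) lock stays correct when processes crash and restart independently. Its cost is the number of remote memory references (RMRs) per passage. For $n$ processes and the usual instructions, the worst case is $\Theta(\log n/\log\log n)$. Known failure-adaptive locks do better when the *number* of recent failures is small. In a busy system this number can be large even at a very low failure *rate*, and their guarantees then give no improvement.

We determine how the cost depends on the rate. Let $\varphi(x)\ge 1$ bound the number of failures in any interval in which at most $x$ requests are granted. We assume that $\varphi$ is nondecreasing and that $\varphi(ax)\le a\varphi(x)$ for integers $a\ge 1$, as the tightest such bound always is. Let $D$ be the least $t\ge1$ with $\min\{n,\varphi^{(t)}(n)\}\le t^t$, where $\varphi^{(t)}$ is the $t$-fold iterate. We prove that deterministic RME with read, write, compare-and-swap, fetch-and-store and fetch-and-increment has RMR complexity $\Theta(D)$, on both cache-coherent and distributed shared memory machines. A single algorithm, which uses unbounded memory and is not told $\varphi$, attains the upper bound. The lower bound holds even when $\varphi$ is known.

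With one failure per $T$ grants, the complexity is $\Theta(1+\log n/\log(T\log n))$. Thus constant cost is possible under such never-ending failures exactly when $T=n^{\Omega(1)}$. If instead each step is followed by a failure with probability $p$, our algorithm meets the same upper bound with $T=1/p$, with high probability over polynomially many passages.

## 1 Introduction

A mutual exclusion lock lets processes take turns in a critical section [11]. Classical locks may deadlock or lose safety if a process crashes while using them. With non-volatile main memory, shared variables survive a crash and only the private state of the process is lost. Golab and Ramaraju [14] formulated *recoverable mutual exclusion (RME)* for this setting.

Locks are compared by the number of *remote memory references (RMRs)* in a passage, in the *cache-coherent (CC)* and *distributed shared memory (DSM)* models. Without failures, a queue lock needs $O(1)$ RMRs. With independent failures and the usual instructions, $\Theta(\log n/\log\log n)$ RMRs are sufficient [12, 15] and necessary [5].

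Since failures are rare, one would like to pay less when there are few of them. Dhoked and Mittal [8] gave a lock that costs $O(\min\{\sqrt{F+1},\log n/\log\log n\})$ RMRs, where $F$ counts recent failures. A failure remains recent until all requests older than it have been satisfied.

A count, however, does not express rarity in a large system. Suppose that one process fails for every $\sqrt n$ requests served, so that the failure rate tends to zero. A request that waits behind all the others can still overlap about $\sqrt n$ failures, and the bound above is then no better than the worst case. A better function of $F$ cannot repair this, because the lower bound of [5], applied to $F$ processes, gives $\Omega(\log F/\log\log F)$. We therefore ask how rare failures must be for recoverability to cost only a constant factor, and what it costs at higher rates.

**Table 1.** Guarantees on RMRs per passage, with $L=\log n/\log\log n$, $4\le F\le n$ and fixed $\varepsilon>0$.

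| | $F$ failures in total | One failure per $n^\varepsilon$ grants | Arbitrary failures |
|---|---|---|---|
| Jayanti, Jayanti and Joshi [15] | $O(L)$ | $O(L)$ | $O(L)$ |
| Katzan and Morrison [17]† | $O(L)$ | $O(L)$ | $O(L)$ |
| Dhoked and Mittal [8, 9] | $O(\min\{\sqrt F,L\})$ | $O(L)$ | $O(L)$ |
| This work‡ | $\Theta(\log F/\log\log F)$ | $\Theta(1)$ | $\Theta(L)$ |

†: with $\Theta(\log n)$-bit words, at full contention. ‡: uses fetch-and-store, fetch-and-increment and unbounded memory.

**Our Contributions.** We describe failures by a *profile* $\varphi$, where $\varphi(x)$ bounds the number of failures during any $x$ grants of the lock. A profile can express a total budget, a steady rate, or bursts on many time scales. Its *depth* is

$$D(\varphi,n)=\min\{t\ge 1:\ \min\{n,\varphi^{(t)}(n)\}\le t^t\}.$$

We prove three results, each in both memory models.

1. One deterministic lock incurs $O(D(\varphi,n))$ RMRs in every passage, for all profiles at once (Theorem 4.9). This includes the passages of recovering processes. The lock uses reads, writes, fetch-and-store and fetch-and-increment on unbounded memory. It is correct under arbitrary failures, and it has bounded exit, recovery and critical section reentry.
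2. Every deterministic lock that uses these instructions and compare-and-swap needs $\Omega(D(\varphi,n))$ RMRs, even if it is designed for the one profile $\varphi$ (Theorem 5.4).
3. Suppose that each step is followed by a failure with probability $p$, under a fully adaptive scheduler. Over polynomially many passages, with high probability, every passage of our lock costs $O(1+\log n/\log(p^{-1}\log n))$ RMRs (Theorem 7.1). We prove no lower bound for this model.

The main idea is to treat a queue lock broken by failures as a *renaming* mechanism, in which each fragment of the queue is a name. The requests that are served between failures retire old names. Fewer names are retired sooner, which leaves less time for failures to create new ones. Repeating this step iterates $\varphi$. The lower bound shows that an adversary can force the same recurrence.

**Roadmap.** Section 2 gives the model, and Section 3 defines profiles. Section 4 presents the lock, and Section 5 proves the lower bound. Section 6 reviews related work. Section 7 treats random failures and lists open problems.

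## 2 System Model and Problem Formulation

We use the model of Golab and Ramaraju [14], in the form adopted in [8].

### 2.1 System and failure model

There are $n\ge2$ asynchronous processes, numbered $0,\dots,n-1$. A step is a local computation, one instruction on one shared variable, or a failure. A *history* is a sequence of steps from the initial state.

A failure affects one process and may occur at any point. It resets the private variables of that process, including its program counter, and leaves shared variables unchanged.

### 2.2 Process execution model

A process cycles through five segments: the non-critical section (NCS), `Recover`, `Enter`, the critical section (CS) and `Exit`. After a failure it restarts from the NCS. The NCS and CS do not access the variables of the lock, and every CS is finite.

A *passage* runs from the start of `Recover` to the end of `Exit` or to a failure, whichever is first. A *super-passage* is a maximal sequence of consecutive passages of a process in which all but the last end in failure. It *completes* when its last passage finishes `Exit`, and it is *pending* until then. A history is *fair* if no process stops taking steps while it has a pending super-passage.

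### 2.3 Problem definition

An RME lock must have the following properties.

- **Mutual Exclusion (ME).** No two processes are in the CS together.
- **Starvation Freedom (SF).** In a fair history in which each super-passage has finitely many failures, every super-passage completes.
- **Bounded Critical Section Reentry (BCSR).** A process that fails in the CS reenters it within a bounded number of its own steps after leaving the NCS, unless it fails again.

A lock has **Bounded Exit (BE)** or **Bounded Recovery (BR)** if `Exit` or `Recover`, respectively, takes a bounded number of steps.

### 2.4 Performance measures

We count the RMRs in a single passage, with the conventions of [5, 15].

- **CC model.** A read leaves a copy of the variable in the reader's cache. Every other instruction invalidates all copies of its variable, and a failure empties the cache of the process. Every instruction is an RMR, except a read of a variable of which the reader has a valid copy.
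- **DSM model.** Each variable lies in the *module* of one process. An instruction is an RMR if its variable lies outside the module of the executing process.

### 2.5 Synchronization primitives

Besides reads and writes we allow three instructions.

- Fetch-and-store, $\mathsf{FAS}(X,v)$, writes $v$ and returns the old value.
- Fetch-and-increment, $\mathsf{FAI}(X)$, adds one and returns the old value.
- Compare-and-swap, $\mathsf{CAS}(X,u,v)$, writes $v$ if the value is $u$, and reports whether it was.

We do not bound the number or the size of the variables.

## 3 Failure Profiles

We measure time by the useful work of the lock.

**Definition 3.1 (grant).** A *grant* is the first entry to the CS in a super-passage.

**Definition 3.2 (profile).** A *profile* is a nondecreasing function $\varphi$ from positive integers to positive integers such that $\varphi(ax)\le a\varphi(x)$ for all positive integers $a$ and $x$. A history is *$\varphi$-bounded* if, for every $x\ge1$, every interval with at most $x$ grants has at most $\varphi(x)$ failures.

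The conditions on $\varphi$ exclude no pattern of failures. Given a finite history, let $\varphi(x)$ be the largest number of failures in an interval with at most $x$ grants, or $1$ if there are none. An interval with at most $ax$ grants splits into $a$ intervals with at most $x$ grants each, so this function is a profile.

**Definition 3.3 (depth).** Let $n_0=n$ and $n_{i+1}=\min\{n_i,\varphi(n_i)\}$. The *depth* $D(\varphi,n)$ is the least $t\ge1$ with $n_t\le t^t$.

If $\varphi(n)\ge n$, then $n_i=n\le\varphi^{(i)}(n)$ for all $i$. Otherwise, monotonicity gives $n_i=\varphi^{(i)}(n)$ for all $i$. So this definition agrees with the one in Section 1.

Throughout, $m$ is the least positive integer with $m^m\ge n$. Thus $D(\varphi,n)\le m=\Theta(\log n/\log\log n)$. Table 2 gives examples, each obtained by solving $n_t\le t^t$.

**Table 2.** Some profiles and their depths.

| $\varphi(x)$ | $n_t$ | $D(\varphi,n)$ |
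|---|---|---|
| $F$, with $4\le F\le n$ | $F$ | $\Theta(\log F/\log\log F)$ |
| $\lceil x/T\rceil$ (one failure per $T$ grants) | $\lceil n/T^t\rceil$ | $\Theta(1+\log n/\log(T\log n))$ |
| $\lceil x^\alpha\rceil$, with fixed $0<\alpha<1$ | $\Theta(n^{\alpha^t})$ | $\Theta(\log\log n)$ |
| $\lceil\log_2(x+1)\rceil$ | about the $t$-fold logarithm of $n$ | $\Theta(\log^* n)$ |

## 4 An Optimal Rate-Adaptive Lock

### 4.1 The main idea

In a queue lock, a process appends a record with $\mathsf{FAS}$ and waits for the record that the instruction returns [6]. If it fails before saving the result, the queue splits. Dhoked and Mittal [8] let the fragments run independently, observing that each extra fragment costs a failure.

We give each fragment an integer *name*, which its members hold in turn. A process whose name lies in a short range can compete in a small tournament. Otherwise it enters another queue, at the next *stage*, and obtains a new name there.

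To keep the range short, old names must be retired. A *sweeper* opens a new queue and then checks, one incoming name at a time, that nobody remains in the old queues. With $w$ incoming names this takes about $w$ grants. Only about $\varphi(w)$ failures fit into that period, so only about $\varphi(w)$ outgoing names are in use. The range therefore shrinks roughly as $n,\varphi(n),\varphi(\varphi(n)),\dots$

### 4.2 Building blocks

**Checkpoints.** Each process keeps its program counter and local variables in shared memory, in its own module, and takes a checkpoint after each instruction. This is a standard technique (see [2]). The process writes the $O(1)$ changed values into one of two buffers, commits them by flipping a bit, and then applies them. Recovery applies the committed buffer again. A spin loop counts as one instruction.

After a failure the process resumes from its last checkpoint, so the failure can at most cause the current instruction to be repeated. We treat $\mathsf{FAS}$ and $\mathsf{FAI}$ specially. An *attempt* commits a checkpoint marked "started", executes the instruction, and commits the result. If the process fails between the two commits, the attempt is *interrupted*. It then returns `lost`, and the instruction may or may not have been executed. Distinct interrupted attempts are due to distinct failures.

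**Signals.** We use the signals of [15]. A signal has a flag and a constant number of address slots, one for each role in which it can be awaited. No two waits in the same role will overlap.

To *wait*, a process writes the address of a fresh Boolean variable in its own module to the slot of its role. It then reads the flag, and spins on that variable if the flag is false. To *set* the signal, a process writes true to the flag, reads the slots, and writes true to each address it finds.

Either the waiter sees the flag or the setter sees the address. So a wait returns only after the flag is written, and it does return once the set is complete. Both operations cost $O(1)$ RMRs, and repeating one of their instructions is harmless.

**Ported locks.** We use the following lock as a black box.

**Fact 4.1** (Jayanti, Jayanti and Joshi [15, Section 3, Figures 3–4]). *For every $k$ there is a $k$-port recoverable lock that uses reads, writes and $\mathsf{FAS}$. Suppose that a process keeps its port throughout a super-passage, and that concurrent super-passages use different ports. Then the lock satisfies ME and BCSR, and it satisfies SF in histories with finitely many failures. In both memory models, the first acquire of a super-passage costs $O(1)$ RMRs, and any later one costs $O(k)$. A release takes $O(1)$ steps and needs one word of private state from the acquire.*

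We take no checkpoints inside these calls. A process that fails during an acquire restarts it. One that fails during a release acquires and releases again on the same port. When an acquire returns, its word of private state is saved, so later failures outside these calls are invisible to that lock.

**The tournament.** For $1\le j\le m$, let $\mathcal T_j$ be a complete $3j$-ary tree of height $3j$. It has

$$R_j=(3j)^{3j}$$

leaves, numbered from $0$. Join the trees by nodes $a_1,\dots,a_m$. The children of $a_j$ are the root of $\mathcal T_j$ and, if $j<m$, the node $a_{j+1}$. Every internal node is a ported lock with one port per child.

To acquire the tournament from a leaf, a process acquires the locks on the path up to $a_1$, each on the port of the child it came from. It releases them in the opposite order. A path from a leaf of $\mathcal T_j$ has $4j$ locks, each with at most $3j$ ports.

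### 4.3 The execution flow

Algorithm 1 gives the lock. A *record* has a field `name` and a signal `done`. This signal is awaited in three roles: by the successor in the queue, and by the two sweepers of the stage.

**Algorithm 1.** Code for process $i$. Unless stated otherwise, $1\le j\le m$ and $a\in\{\text{glob},\text{loc}\}$.

```
shared variables and initial values
  hi[0] = n,  lo[0][a] = 0
  hi[j] = 1,  lo[j][a] = 0,  cur[j][a] = 0
  ann[j][s] = null,  tail[j][q] = null        for all s, q >= 0
  count[j] = 1                                for 0 <= j <= m
  turn[j][k]: signal, set only for k = 1      for 0 <= j <= m, k >= 1
  Z[j][a]: sweeper state (open = false, q, pos, end)

Recover
      reload the checkpoint; if it lies in Exit, finish Exit

Enter (resumes from the checkpoint if a trip is in progress)
 1    s := i;  d := 0
 2    repeat
 3        d := d + 1;  x[d] := a fresh record
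 4        ann[d][s] := x[d]                            // announce
 5        q := max(cur[d][glob], cur[d][loc])          // queue number
 6        y := attempt FAS(tail[d][q], x[d])
 7        if y = lost then s := Draw(d)
 8        else if y = null then s := q
 9        else { wait(y.done);  s := y.name }
10        x[d].name := s
11    until d = m or s < Lo(d) + R_d
12    acquire the tournament from a leaf of T_d:
          leaf i if d = m, and leaf (s mod R_d) otherwise
13    for j := 0 to d do { k[j] := count[j];  count[j] := k[j] + 1 }
14    release the tournament
15    for j := d downto 1 do
16        set(x[j].done)                               // release
17        wait(turn[j][k[j]]);  Sweep(j, loc);  set(turn[j][k[j] + 1])
18    wait(turn[0][k[0]])
19    if stage(k[0]) <= m then Sweep(stage(k[0]), glob)

Exit
20    set(turn[0][k[0] + 1])

Lo(j):    return max(lo[j][glob], lo[j][loc])
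Draw(j):  repeat v := attempt FAI(hi[j]) until v != lost;  return v

Sweep(j, a), where Z stands for Z[j][a]
21    if not Z.open then
22        Z.q := Draw(j);  cur[j][a] := Z.q
23        Z.end := hi[j-1];  Z.pos := 0;  Z.open := true
24    Z.pos := max(Z.pos, Lo(j-1))
25    if Z.pos < Z.end then
26        z := ann[j][Z.pos];  if z != null then wait(z.done)
27        Z.pos := Z.pos + 1
28    else { lo[j][a] := Z.q;  Z.open := false }
```

In line 19, write $k=2^g(2u+1)$ and let $\mathrm{stage}(k)=2^g+(u\bmod 2^g)$. A value $j$ with $2^g\le j<2^{g+1}$ recurs with period $2^{2g+1}\le 2j^2$. Hence

$$\text{any } 2j^2 \text{ consecutive positive integers include a } k \text{ with } \mathrm{stage}(k)=j. \tag{1}$$

A *trip* is one execution of lines 1–20, possibly spread over several passages. A checkpoint is taken at the end of `Enter` and at the start of `Exit`. A process that fails in the CS therefore returns directly to it. One that resumes in `Exit` finishes its trip in `Recover` and starts a new trip.

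A trip descends through the stages (lines 2–11) and uses the tournament to obtain *tickets* (lines 12–14). It then ascends (lines 15–17) and enters the CS in the order of its *main ticket* `k[0]`.

Each stage has two sweepers. The global sweeper advances with the grants and yields the bound for profiles. The local sweeper advances with the traffic through its stage and yields the bound for random failures.

### 4.4 Correctness proof and complexity analysis

A record is *announced* at the first write of line 4 and *released* when the flag of its signal is first written. A trip of process $i$ *holds* the level-$0$ name $i$ throughout. For $j\ge1$, it holds the level-$j$ name computed in lines 7–9 of stage $j$ until its stage-$j$ record is released.

Let $hi_j$ be the value of `hi[j]`, and let $lo_j$ be the larger of the two values `lo[j][a]`. The *width* of level $j$ is $W_j=hi_j-lo_j$, so $W_0=n$. A *cycle* of a sweeper starts with a call that finds `Z.open` false. It *finishes* at the first write of line 28.

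Call a history *proper* if no two trips are ever in lines 12–14 with the same leaf. We first reason about proper histories, and then show that every history is proper.

In a proper history, each port above a leaf has one user at a time. A port above an internal node is used only by the holder of that node's lock. By induction from the leaves, Fact 4.1 applies at every node, and line 13 is executed in mutual exclusion. For each $j$, the tickets issued are therefore $1,2,3,\dots$ Consequently, the calls to any one sweeper do not overlap.

A write that is repeated after a failure has the same value as before. In line 13 and in `Sweep`, it occurs while the writer still has exclusive access, so it is harmless. It follows that `cur[j][a]` and `lo[j][a]` never decrease. Thus `Lo(j)` returns a value between the values of $lo_j$ at the start and the end of the call.

**Lemma 4.2.** *In a proper history, each level-$j$ name is held by at most one trip at a time and is less than $hi_j$. For $j\ge1$, the level-$j$ name of a trip is at least the queue number that it read at stage $j$.*

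*Proof.* This is clear for $j=0$. Let $j\ge1$. The value $0$ is the initial queue number. Any other value is returned by at most one $\mathsf{FAI}$ on `hi[j]`, either in line 7 or as a queue number in line 22. At most one $\mathsf{FAS}$ on a given tail returns null. So each name is obtained at most once in lines 7–8, and it is less than $hi_j$.

Each record is stored by at most one $\mathsf{FAS}$, and hence is returned by at most one. The holders of a name thus form a chain, in which each obtains the name in line 9 after its predecessor has given it up.

A name drawn in line 7 exceeds the queue number, which was issued earlier. In line 8 the two are equal. In line 9 the predecessor used the same queue, so the last claim follows by induction along the chain. ∎

**Lemma 4.3.** *The following hold in a proper history.*

*(a) For $j\ge1$, when a cycle of a stage-$j$ sweeper finishes, every stage-$j$ record announced before that cycle first wrote `cur` has been released.*

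*(b) For $j\ge0$, no trip holds a level-$j$ name smaller than $lo_j$.*

*Proof.* We use induction on $j$. Part (b) is trivial for $j=0$.

For (a), suppose that such a record $x$ is unreleased when the cycle finishes. Its owner has held the same level-$(j-1)$ name $s$ ever since the announcement. During that period `ann[j][s]` equals $x$ by Lemma 4.2, and $lo_{j-1}\le s$ by (b) for $j-1$. Also $s<$ `Z.end`, because `hi[j-1]` is read after `cur` is written.

The position starts at $0$, and it exceeds $s$ when the cycle finishes. Line 24 cannot move it past $s$. So line 26 was executed at position $s$ and waited for the release of $x$, a contradiction.

For (b), suppose that a trip holds a name $s<q$, where $q$ is the value of `lo[j][a]`. Its queue number is at most $s$. So it read `cur[j][a]` before $q$ was written there, and it announced its record earlier still. By (a), the record was released before $q$ was written to `lo[j][a]`. The trip therefore no longer holds $s$. ∎

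**Lemma 4.4.** *Every history is proper.*

*Proof.* Take a shortest history that is not proper, and remove its last step. The result is proper. At its end, two trips have passed line 11 at the same stage $d$, are assigned the same leaf, and still hold their level-$d$ names.

We have $d<m$, because different processes use different leaves of $\mathcal T_m$, which has $R_m\ge n$ leaves. By Lemma 4.2 the names differ, say $s<s'$. They are congruent modulo $R_d$, and $s'$ passed the test in line 11. Hence $s\le s'-R_d<lo_d$, contrary to Lemma 4.3(b). ∎

**Theorem 4.5.** *Algorithm 1 satisfies ME, BCSR, BE and BR.*

*Proof.* Main tickets are distinct and consecutive. The trip with ticket $k+1$ passes line 18 only after the trip with ticket $k$ has committed the checkpoint at the start of `Exit`. After that checkpoint, the latter trip never returns to the CS. This gives ME. A process that fails in the CS resumes at the end of `Enter`, which gives BCSR. Both `Exit` and `Recover` take $O(1)$ steps. ∎

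**Theorem 4.6.** *Algorithm 1 satisfies SF.*

*Proof.* Consider a fair history with finitely many failures in each super-passage. It suffices to show that every trip ends. Suppose that some trip does not.

We first show that there are finitely many failures in total. If the trip obtains a main ticket, it never reaches line 20, so no trip with a later ticket ends. Otherwise, it announces a stage-1 record and never releases it. By Lemma 4.3(a), no later cycle of the global sweeper of stage 1 finishes. A cycle of this sweeper has at most $n+1$ calls, and every second main ticket makes a call. In either case only finitely many trips end. So there are finitely many super-passages, and hence finitely many failures.

The holder of a tournament lock waits only for locks closer to the root, and line 13 does not wait. By Fact 4.1 and induction from the root, every trip that reaches line 12 completes line 14.

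We now prove the following by downward induction on $j$: every trip that enters stage $j$ completes lines 16 and 17 for $j$.

Suppose that a trip obtains its level-$j$ name. Either it goes to line 12, or it enters stage $j+1$ and the induction hypothesis applies. In both cases it completes line 16 for $j$. To obtain the name, a trip waits at most for a record stored earlier in the same tail. By induction on the order of the $\mathsf{FAS}$ instructions, every trip that enters stage $j$ obtains a name and completes line 16.

A stage-$j$ sweep waits only for stage-$j$ records, so every such sweep returns. By induction on the tickets `k[j]`, every trip that enters stage $j$ completes line 17.

Thus every trip reaches line 18, and every sweep in line 19 returns. By induction on the main tickets, every trip ends, a contradiction. ∎

**Lemma 4.7.** *A passage whose trip enters at most $d$ stages incurs $O(d)$ RMRs.*

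*Proof.* `Recover` and `Exit` cost $O(1)$. Within one passage, a call to `Draw` executes at most one $\mathsf{FAI}$. So each iteration of a loop in `Enter` and each call to `Sweep` costs $O(1)$, including its checkpoints.

The passage makes $O(d)$ calls to ported locks. Each costs $O(1)$, except possibly one acquire at the point where the passage resumes. That lock has at most $3d$ ports, so this acquire costs $O(d)$. ∎

It remains to bound the widths. We use two observations. First, a name is less than $hi_j$, so line 11 gives

$$\text{if } W_j\le R_j \text{ when a trip starts its test at stage } j,\text{ the trip enters no further stage.} \tag{2}$$

Second, if $W_{j-1}\le w$ when line 23 reads `hi[j-1]`, then line 24 brings `Z.pos` within $w$ of `Z.end`. Every call of a cycle except the last advances the position. Hence

$$\text{a stage-}j\text{ cycle during which } W_{j-1}\le w \text{ has at most } w+1 \text{ calls.} \tag{3}$$

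Fix a sweeper and a time $\tau$. The *horizon* of the sweeper at $\tau$ is the interval from the start of its second-last finished cycle to $\tau$. If it has finished fewer than two cycles, the horizon starts with the history. A horizon overlaps at most three cycles of that sweeper.

**Lemma 4.8.** *Let $I$ be the horizon at time $\tau$ of either sweeper of stage $j$. Then, at time $\tau$,*

$$W_j\le 3+u+u_{\mathrm{glob}}+u_{\mathrm{loc}}.$$

*Here $u$ counts the attempts in lines 6–7 of stage $j$ that start in $I$ and are interrupted in $I$. The term $u_a$ counts the attempts interrupted in $I$ that belong to the cycle of sweeper $(j,a)$ that is unfinished at $\tau$, if there is one. In particular, $W_j-3$ is at most the number of failures in $I$.*

*Proof.* The number $W_j-1$ counts the $\mathsf{FAI}$ instructions that have returned a value above the current $lo_j$. If the chosen sweeper has finished a cycle, then $lo_j$ is at least the value drawn by its last finished cycle $C$. So all these instructions follow the start of $C$. In every case they lie in $I$.

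Consider one of them that was executed in line 7, for a record $x$. We claim that $x$ was announced in $I$. This is trivial if $I$ starts with the history. Otherwise, $x$ was still unreleased after the cycle preceding $C$ had finished. By Lemma 4.3(a), it was announced after that cycle started, as claimed.

The attempt containing this $\mathsf{FAI}$ directly follows an interrupted attempt for $x$, which therefore lies in $I$. Different instructions yield different interrupted attempts. So line 7 accounts for at most $u$ instructions.

Now consider line 22 for sweeper $(j,a)$. Its finished cycles drew only values that are at most $lo_j$. In its unfinished cycle, every $\mathsf{FAI}$ except the last belongs to an attempt that was interrupted before the next one. So this sweeper accounts for at most $1+u_a$ instructions. ∎

**Theorem 4.9 (upper bound).** *Let $\varphi$ be any profile and let $D=D(\varphi,n)$.*

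*(a) In every history, every passage of Algorithm 1 incurs $O(\log n/\log\log n)$ RMRs.*

*(b) In a $\varphi$-bounded history, every passage incurs $O(D)$ RMRs.*

*(c) If a history is $\varphi$-bounded only from some time $\tau_0$ on, then (b) holds for the super-passages that start after $n(3D)^{3D}$ further grants.*

*The hidden constants do not depend on $\varphi$.*

*Proof.* A trip enters at most $m$ stages, so Lemma 4.7 gives (a). It also gives (b) and (c) when $D=m$. Assume that $D<m$. Then $\varphi(n)<n$, and $n_j=\varphi(n_{j-1})$ for all $j\ge1$.

Let $c_j=17^j(j!)^2$ and $w_j=c_jn_j$. For (b), we show by induction that $W_j\le w_j$ at all times. This holds for $j=0$. Let $j\ge1$ and $w=w_{j-1}$, and let $I$ be a horizon of the global sweeper of stage $j$. By (3), $I$ overlaps at most $3w+3$ calls to this sweeper.

Suppose that $I$ contains $g$ grants. They belong to trips with increasing main tickets. So at least $g-1$ trips with consecutive tickets execute line 19 entirely inside $I$. By (1), $g-1<2j^2(3w+4)$, and hence $g\le14j^2w$. Lemma 4.8 now gives

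$$W_j\le 3+\varphi(14j^2w)\le 17j^2\varphi(w)\le 17j^2c_{j-1}\varphi(n_{j-1})=w_j .$$

At level $D$ we obtain

$$W_D\le(17D^2)^D\,D^D\le(3D)^{3D}=R_D.$$

By (2), no trip enters more than $D$ stages. Lemma 4.7 gives (b).

For (c), let $\tau_j$ be the time at which the global sweeper of stage $j$ has finished two cycles that started after $\tau_{j-1}$. From $\tau_j$ on, its horizons lie after $\tau_{j-1}$. The same induction shows that $W_j\le w_j$ from $\tau_j$ on.

Again let $w=w_{j-1}$. A cycle in progress at $\tau_{j-1}$ has at most $w+2$ calls left, counting the current one, because line 24 of the next call brings the position within $w$ of the end. So at most $3w+4$ calls overlap the interval from $\tau_{j-1}$ to $\tau_j$. By (1), this interval contains at most $2j^2(3w+5)\le c_jn$ grants. Finally, $\sum_{j=1}^{D}c_j\le D(17D^2)^D<(3D)^{3D}$. So $\tau_D$ precedes the super-passages in question. ∎

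## 5 A Matching Lower Bound

### 5.1 The main idea

Fix a profile $\varphi$ and a deterministic lock that uses the instructions of Section 2.5. We assume only that, in $\varphi$-bounded histories, the lock satisfies ME and SF and every passage incurs at most $r$ RMRs. Let $t=r+1$.

Following Anderson and Kim [1] and Chan and Woelfel [5], we maintain many processes that are unaware of each other, and we make each incur one more RMR per round. As in [5], a step on a contended variable is hidden by another process, which then fails.

The new difficulty is that each failure must be paid for with grants. The passages that produce those grants may discover hidden processes. A population of $M$ processes can withstand about $M/t^2$ such passages, and these pay for about $\varphi(M/t^2)$ failures. We hide one process with each failure. Up to a factor polynomial in $t$, a round thus takes the population from $M$ to $\min\{M,\varphi(M)\}$.

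### 5.2 The construction

In the CC model we regard all modules as empty. A variable is *foreign* to a process if it lies outside that process's module. In both models, the first access by a process to a foreign variable is an RMR.

**Definition 5.1 ($i$-family).** An *$i$-family* consists of a set $S$ of processes, a finite history $H_U$ for each $U\subseteq S$, and at most one *owner* in $S$ for each variable, with the following properties.

- **(F1)** The processes of $S\setminus U$ take no step in $H_U$. At its end, no process outside $U$ has a pending super-passage.
- **(F2)** Each $\beta\in S$ takes the same steps, with the same responses, in all $H_U$ with $\beta\in U$. In each of them it incurs at least $i$ RMRs, does not fail, and does not enter the CS.
- **(F3)** The final value of a variable without an owner is the same in all $H_U$. The final value of a variable owned by $\beta$ depends only on whether $\beta\in U$. Each $\beta\in S$ owns all variables in its module.
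- **(F4)** All $H_U$ have the same sequence of failures and grants.

The *size* of the family is $|S|$. We can *restrict* a family to any $S'\subseteq S$ by keeping the histories with $U\subseteq S'$ and forgetting the owners outside $S'$. The empty histories form a $0$-family of size $n$.

We perform at most $t$ rounds. For a round that starts with a family of size $M$, let

$$K=\Big\lfloor \frac{M}{200t^2}\Big\rfloor,\qquad F=\Big\lfloor\frac{\min\{K,\varphi(K)\}}{8t}\Big\rfloor,\qquad T=\Big\lceil \frac KF\Big\rceil,\qquad G=4Tt. \tag{4}$$

The round is performed only if $K\ge1$ and $F\ge1$. Every history that we construct, including the intermediate ones, obeys the following *spacing rule*. A round contributes at most $2F$ failures, and at least $T$ grants separate each of them from the next failure in the history, if there is one.

**Lemma 5.2.** *A history with at most $t$ rounds that obeys the spacing rule is $\varphi$-bounded.*

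*Proof.* Take an interval with at most $x$ grants, and set aside its last failure. Let $f$ count the remaining failures that belong to one given round, with parameters $K,F,T$. Then $f\le2F$ and $fT\le x$.

If $x\ge K$, then $f\le 2F\le\varphi(x)/(4t)$. If $x<K$, then $\varphi(K)\le\lceil K/x\rceil\varphi(x)\le2K\varphi(x)/x$, and so

$$f\le \frac{xF}{K}\le\frac{x\,\varphi(K)}{8tK}\le\frac{\varphi(x)}{4t}.$$

Summing over the rounds, the interval has at most $1+\lfloor\varphi(x)/4\rfloor\le\varphi(x)$ failures. ∎

We may therefore apply ME, SF and the bound $r$ to all histories below.

**Lemma 5.3.** *Suppose that $i<t$ rounds have produced an $i$-family of size $M$ that obeys the spacing rule, and that $K,F\ge1$ in (4). Then one more round produces an $(i+1)$-family of size $F$ that obeys the spacing rule.*

*Proof.* We first bring the processes to their next RMR, and then let them take it.

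**Preparation.** Call the next step of $\beta$ *free* if it accesses no foreign variable. In the CC model, also call it free if it reads a variable that $\beta$ has read before, and the variable has the value that $\beta$ last read from it. A step that is not free is an RMR, whether it is taken now or after further steps of other processes.

For each $\beta\in S$, extend $H_{\{\beta\}}$ by running $\beta$ alone until it enters the CS or its next step is not free. This run is finite by (F1) and SF. In the second case we say that $\beta$ is *poised* at that step, and we call the step's variable its *target*.

Let $V_\beta$ consist of the target, if any, and the foreign variables that $\beta$ has accessed. Then $|V_\beta|\le r+1=t$. Join distinct processes $\beta$ and $\gamma$ by an edge if $\gamma$ owns a variable in $V_\beta$. This graph has at most $tM$ edges. By Turán's theorem, it has an independent set of size at least $M/(2t+1)$. Restrict the family to this set.

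Append to each $H_U$ the runs of the members of $U$, one after another. The run of $\beta$ accesses no variable owned by another member, and it changes only variables in its own module. By (F2) and (F3), each run therefore proceeds as it did alone. For the same reason, each poised step is still not free.

By ME, at most one of the runs enters the CS. Discard that process, if it exists. We are left with an $i$-family in which every member is poised and no member's target is owned by another member. Since $FT\le2K$, its size is at least

$$\frac M{3t}-1\ \ge\ 48tK\ \ge\ 6FG.$$

**Case 1: there are at least $F$ distinct targets.** Restrict the family to $F$ members with distinct targets. Append to each $H_U$ the poised steps of the members of $U$, and make each member the owner of its target. No other member owned that target or accesses it now, so (F2) and (F3) are preserved. No failure or grant is added. This is an $(i+1)$-family.

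**Case 2: there are fewer than $F$ distinct targets.** Classify the members by target and by the kind of their poised step. There are four kinds: read, $\mathsf{CAS}$, $\mathsf{FAI}$, and *store*, which covers writes and $\mathsf{FAS}$. So there are fewer than $4F$ classes.

Split each class into groups of exactly $G$ members. This leaves out fewer than $4FG$ members, so there are at least $2F$ groups. Restrict the family to the members of $2F$ groups. The target of a group has no owner, because an owner would differ from some member of the group.

*Choosing the processes that fail.* We build a set $A$ of *leaders* and a sequence $\sigma$ of their steps. Both are initially empty. We maintain that $H_A\sigma$ is a history that ends with no pending super-passage.

Call a process *exposed* if it is a leader or owns a variable accessed in $\sigma$. By (F2) and (F3), the following holds.

> (∗) If $U$ contains no exposed process, then $H_{A\cup U}\,\sigma$ is a history, and the steps of $\sigma$ have the same responses in it as in $H_A\sigma$.

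Consider the groups in turn, skipping a group if all its members are exposed. Otherwise choose an unexposed member $\alpha$ as its leader. In a $\mathsf{CAS}$ group, choose if possible one whose step would change the value that the target has at the end of $H_A\sigma$.

By (∗), $H_{A\cup\{\alpha\}}\sigma$ is a history, and only $\alpha$ can be pending at its end. Add $\alpha$ to $A$ and append the following *block* to $\sigma$:

1. $\alpha$ takes its poised step;
2. $\alpha$ fails immediately;
3. $\alpha$ runs alone until it has completed $T$ super-passages, including the current one.

The block is finite by SF. It has one failure followed by $T$ grants, so the spacing rule holds.

Process $\alpha$ has $T+1$ passages in all, so it accesses at most $(T+1)r$ foreign variables. The variables in its module are its own. Hence the block exposes at most $1+(T+1)r\le G/2$ processes.

All blocks together expose at most $FG$ processes. At the end, at least $F$ groups therefore have an unexposed member, and none of these groups was skipped. Let $S'$ consist of one unexposed member from each of $F$ such groups.

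*Hiding the steps of $S'$.* For $U\subseteq S'$, start from the history $H_{A\cup U}\sigma$ given by (∗). For each $\beta\in U$, insert its poised step into the block of its group. Let $\alpha$ be the leader of that group, and let $v$ be the value of the target at the start of the block.

- If $\beta$'s step is a read, or a $\mathsf{CAS}$ that would not change $v$, put it just before $\alpha$'s step.
- If it is a store, put it just before $\alpha$'s step, which overwrites it.
- If it is an $\mathsf{FAI}$, put it in place of $\alpha$'s step.
- If it is a $\mathsf{CAS}$ that would change $v$, put it just after $\alpha$'s step. Since $\beta$ was unexposed when $\alpha$ was chosen, $\alpha$'s step changes $v$. So $\beta$'s comparison fails.

In each case, the target has the same value when $\alpha$ fails as it had without the insertion. The failure erases any difference in the private state of $\alpha$. So the rest of $\sigma$ proceeds unchanged, and the response of $\beta$ does not depend on $U$. Call the resulting history $H'_U$.

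Each member of $U$ has incurred one more RMR, so (F2) holds for $i+1$. Properties (F1) and (F4) hold by construction. For (F3), keep the owners that lie in $S'$. A variable accessed in $\sigma$ has no such owner, and its final value does not depend on $U$. Any other variable keeps the value it had at the end of $H_{A\cup U}$. Thus the histories $H'_U$ form an $(i+1)$-family of size $F$. ∎

### 5.3 Complexity analysis

**Theorem 5.4 (lower bound).** *Let $\varphi$ be a profile. Consider a deterministic lock that uses reads, writes, $\mathsf{CAS}$, $\mathsf{FAS}$ and $\mathsf{FAI}$, and that satisfies ME and SF in $\varphi$-bounded histories. In either memory model, some passage in some $\varphi$-bounded history incurs at least $D(\varphi,n)/19-1$ RMRs.*

*Proof.* If the cost of such passages is unbounded, there is nothing to prove. Otherwise let $r$ be its maximum, let $t=r+1$, and let $\lambda=6400t^3$. The function $\psi(x)=\min\{x,\varphi(x)\}$ is a profile, and $n_{i+1}=\psi(n_i)$.

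Suppose that $n_t\ge\lambda^t$. We show by induction that, for each $i\le t$, the construction yields an $i$-family of size $M_i\ge n_i/\lambda^i$. This holds for $i=0$.

Let $i<t$. Then $M_i\ge n_t/\lambda^i\ge\lambda$, so $K\ge M_i/(400t^2)\ge1$ in (4). Hence $n_i\le400t^2\lambda^iK$, and therefore $n_{i+1}\le400t^2\lambda^i\psi(K)$. It follows that

$$\frac{\psi(K)}{8t}\ \ge\ \frac{2n_{i+1}}{\lambda^{i+1}}\ \ge\ 2 .$$

So $F\ge n_{i+1}/\lambda^{i+1}\ge1$, and Lemma 5.3 completes the induction.

A member of the resulting $t$-family incurs $t>r$ RMRs in one passage of a $\varphi$-bounded history, which is impossible. Therefore

$$n_{19t}\le n_t<\lambda^t\le(19t)^{3t}\le(19t)^{19t},$$

and $D(\varphi,n)\le19(r+1)$. ∎

Theorems 4.9 and 5.4 together give our main result.

**Theorem 5.5.** *Consider deterministic RME locks that use reads, writes, $\mathsf{CAS}$, $\mathsf{FAS}$ and $\mathsf{FAI}$ on unbounded memory. For every profile $\varphi$, the optimal worst-case number of RMRs per passage over $\varphi$-bounded histories is $\Theta(D(\varphi,n))$, in both the CC and the DSM model. Algorithm 1 attains this bound for all profiles simultaneously.*

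**Corollary 5.6.** *For the same class of locks, with at most one failure per $T$ grants, the optimum is $\Theta(1+\log n/\log(T\log n))$. It is $O(1)$ if and only if $T=n^{\Omega(1)}$.*

## 6 Related Work

Golab and Ramaraju [14] defined the RME problem and gave locks whose cost is constant in the absence of failures. Golab and Hendler [12] introduced the tournament of multi-port locks that leads to $O(\log n/\log\log n)$ RMRs. Jayanti, Jayanti and Joshi [15] attained this bound in both memory models, and we use their ported lock and signals. Katzan and Morrison [17] used $w$-bit fetch-and-add to obtain $O(\min\{k,\log_w n\})$ RMRs at point contention $k$.

The closest work is that of Dhoked and Mittal [8, 9]. We take from it the idea of letting a queue split at failures and of applying such a filter repeatedly. Our sweepers adapt the incremental scan-and-wait technique of their memory reclamation scheme [8, 10]. The new elements are the naming of fragments and the use of reclamation to shrink the name space at each stage.

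Their lock needs no $\mathsf{FAI}$, and the version in [9] has bounded space and adapts to contention. We claim none of these properties. Their notion of a recent failure also differs from the one in Theorem 4.9(c). For a passage shortly after a burst of failures, their bound can be smaller than ours.

Chan and Woelfel [5] proved the $\Omega(\log n/\log\log n)$ lower bound for unrestricted failures, building on Anderson and Kim [1]. Histories indexed by subsets, and the hiding of a step behind processes that fail, come from their proof. Our construction uses one failure for each hidden step, completes each recovery before the next failure, and withstands the passages needed to space the failures. Chan, Giakkoupis and Woelfel [3] proved a lower bound for unrestricted failures and arbitrary instructions on words of bounded size.

Constant cost was known in the amortized sense [4], for system-wide failures [13, 16], and with instructions that act on two words at once [12]. Corollary 5.6 bounds every passage, under independent failures and with single-word instructions. Profiles are analogous to the arrival curves of network calculus [7], with grants as the clock.

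## 7 Conclusion, Discussions and Future Work

### 7.1 Random failures

A profile ties failures to grants, so a lock that delays grants also delays failures. We now show that Algorithm 1 remains efficient when failures do not wait for grants.

In the *$p$-random model*, each step other than a failure is *marked* independently with probability $p>0$, and the mark is revealed when the step is taken. An adversary that sees the entire past schedules the processes. It may make a process fail only directly after a marked step of that process. This includes the case in which every marked step causes a failure.

**Theorem 7.1.** *Fix an integer $c\ge1$. In the $p$-random model, against any adversary that starts at most $n^c$ passages, the following holds with probability at least $1-n^{-c}$. Every passage of Algorithm 1 incurs*

$$O\!\left(1+\frac{\log n}{\log(p^{-1}\log n)}\right)$$

*RMRs, where the hidden constant depends only on $c$.*

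*Proof.* By Theorem 4.9(a), we may assume that $p\le1/\log n$ and that $n$ exceeds a constant depending on $c$.

An attempt has at most $\kappa$ steps, for a constant $\kappa$, counted from its first commit. Let

$$\rho=\sqrt{\kappa p},\qquad b=\Big\lceil\frac{(12c+16)\log n}{\log(1/p)}\Big\rceil,\qquad N=2n^c+2b+1.$$

Then $p^{b/4}\le n^{-3c-4}$. For large $n$ we also have $16\rho\le p^{1/4}\le1/2$ and $N\le5n^c$.

For each stage, form three sequences of attempts, each ordered by starting time: one for lines 6–7, and one for each sweeper. Draw $\kappa$ marks in advance for each position of each sequence, and reveal them as the corresponding attempt takes its steps. This does not change the distribution of histories.

Call a position *bad* if one of its $\kappa$ marks is set. Positions are bad independently, each with probability at most $\rho^2$. Only an attempt in a bad position can be interrupted.

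Fix $x$ consecutive positions and let $y=\lceil\rho x+b\rceil$. The probability that at least $y$ of them are bad is at most

$$\binom xy\rho^{2y}\le(e\rho)^y\le p^{b/4}.$$

Take a union bound over at most $3mN^2$ choices of positions. With probability at least $1-n^{-c}$,

$$\text{any } x \text{ consecutive positions among the first } N \text{ of a sequence include at most } \rho x+b \text{ bad ones.} \tag{5}$$

Assume (5). Each sequence serves at most $n^c$ records or cycles. Every attempt for a record or cycle, except the first, follows an interrupted one. If a sequence reached length $N$, we would have $N\le n^c+N/2+b$, which is false. So (5) covers all attempts in the history.

Suppose that $W_{j-1}\le w$ at all times, and let $I$ be the horizon of the *local* sweeper of stage $j$ at a time $\tau$. Consider a stage-$j$ record for which an attempt starts in $I$. Either its owner completes its call to `Sweep(j, loc)` inside $I$, or the owner still holds its level-$(j-1)$ name at $\tau$. By (3), at most $3w+3$ records are of the first kind. By Lemmas 4.2 and 4.3(b), at most $w$ are of the second kind. So there are at most $8w$ such records.

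Let $x$ attempts of lines 6–7 of stage $j$ start in $I$, and let $E$ of their positions be bad. For each record, every such attempt after the first follows an interrupted one that started in $I$. Hence $x\le8w+E$. The positions are consecutive, so (5) gives $E\le\rho(8w+E)+b$. Therefore $u\le E\le16\rho w+2b$ in Lemma 4.8.

The interrupted attempts of a single cycle occupy consecutive bad positions, so (5) also gives $u_a\le2b$ for both sweepers. Lemma 4.8 yields

$$W_j\le p^{1/4}w+6b+3 .$$

By induction, $W_j\le p^{j/4}n+12b+6$ at all times. If $b<m$, then $W_b\le12b+7\le R_b$. By (2), no trip enters more than $\min\{b,m\}$ stages, and Lemma 4.7 completes the proof. ∎

### 7.2 Conclusion

For the standard instructions considered here, the cost of recoverability is governed by how quickly the iterates of the failure profile decrease. One lock is optimal for every profile. Its cost is constant when failures are polynomially far apart, and, with high probability over polynomially many passages, when they are random with polynomially small probability.

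Several questions remain open. Our upper bound uses $\mathsf{FAI}$ and unbounded memory, and we do not know whether $\mathsf{CAS}$ and $\mathsf{FAS}$ with bounded memory suffice. Our lower bound does not cover general fetch-and-add or randomized locks. We also do not know whether Theorem 7.1 is tight.
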